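# An Elementary Proof of Safe Distributionally Robust Feature Selection under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

The sensors of a system are chosen before its operating environments are known, so a sensor should be discarded only if no plausible environment will need it. The *safe-DRFS* theorem of Hanada et al. (2026) certifies this for $L_1$-regularized models under covariate shift. Its original proof encloses the dual solution in a ball, using strong duality and strong convexity of the conjugate loss, and then optimizes over the vertices of a polytope of weights. We give a short proof that needs neither step. For fixed weights, varying one coefficient produces a nonnegative quadratic whose discriminant gives the screening rule. The worst case over the weights is found by subtracting a median. The proof uses only one-variable calculus and recovers the full theorem with the same constants. It also gives a slightly smaller bound and does not require a convex loss.

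## 1. Introduction

A multi-sensor system is built once and then used in many environments. Each user may retrain a sparse model, and the sensors that this model selects depend on the user's input distribution. The developer therefore needs to know which sensors remain unused throughout a given range of distributions. This is the problem of *distributionally robust feature selection (DRFS)*.

Hanada et al. (2026) represent the change of distribution by instance weights, as is usual under covariate shift (Shimodaira, 2000). Their main result, Theorem 3.2 of their paper, assigns an explicit number to each feature. If this number is below the regularization parameter, the feature has coefficient zero for all admissible weights.

This paper gives a simpler proof of that theorem. After a suitable affine function is added, the weighted loss is nonnegative everywhere and is at most the duality gap at the optimum. A smooth nonnegative function cannot be steep where it is small. On the other hand, the loss must have slope $\pm\lambda$ along every selected feature, where $\lambda$ is the regularization parameter. Comparing these two facts gives the screening rule.

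### Related Works

**Safe screening.** Safe feature elimination originates with El Ghaoui et al. (2012). Rules based on the duality gap are due to Fercoq et al. (2015) and Ndiaye et al. (2015, 2017). For convex losses, our Lemma 3.1 is a weighted form of their rule, and we do not claim its statement as new.

Two later works are closest to our treatment of fixed weights. Herzet et al. (2022) showed that $L_1$ screening can be done without a region containing the dual solution, and recovered a variant of the gap rule in this way. Tran et al. (2025) derived safe balls from a refined Fenchel–Young inequality, using strong duality and strong convexity of the conjugate. Our slope estimate is a one-coordinate counterpart of that inequality, proved directly.

**Distributionally robust (DR) screening.** Hanada et al. (2024) studied screening with weights in a Euclidean ball. The setting and theorem considered here are those of Hanada et al. (2026), whose proof is the only one we know. We keep their rescaled dual point and their endpoint bound on the conjugate loss, both of which are built into the statement.

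**Elementary inequalities.** The two devices we use are classical. The discriminant bound on the slope of a nonnegative function is commonly attributed to Glaeser (1963), and is known in learning theory as self-bounding (Srebro et al., 2010, Lemma 2.1). Subtracting a threshold so that all terms of a sum have the same sign is the argument behind the Neyman–Pearson lemma and the bathtub principle (Lieb and Loss, 2001, Theorem 1.14).

### Main Contributions

First, we prove the screening step without any duality theorem, and without introducing the dual solution of the shifted problem. Second, we obtain both worst-case estimates over the weights from one termwise inequality, with no vertex enumeration or parity cases. Finally, we note that the same proof weakens the hypotheses and slightly improves the bound.

## 2. Problem Setup

**Development phase.** The data are $(\boldsymbol x_i,y_i)$ for $i\in[n]=\{1,\dots,n\}$, with $\boldsymbol x_i\in\mathbb R^d$. All sums over $i$ run over $[n]$. Write $\ell_i(s):=\ell(y_i,s)$ for the loss.

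We assume that each $\ell_i:\mathbb R\to\mathbb R$ has a $\nu$-Lipschitz derivative. Hanada et al. (2026) also assume convexity and a continuous second derivative, which we do not need. Integrating the Lipschitz condition gives

$$
\ell_i(s+h)\le \ell_i(s)+\ell_i'(s)\,h+\frac{\nu}{2}h^2\qquad(s,h\in\mathbb R). \tag{1}
$$

The conjugate loss is $\ell_i^*(u):=\sup_s\,(su-\ell_i(s))$. It is convex because it is a supremum of affine functions.

A model is a pair $\boldsymbol\beta=(\boldsymbol b,b_0)\in\mathbb R^d\times\mathbb R$. Given $\lambda>0$, the developer computes a minimizer $\boldsymbol\beta^*=(\boldsymbol b^*,b_0^*)$ of $\sum_i\ell_i(\boldsymbol x_i^\top\boldsymbol b+b_0)+\lambda\|\boldsymbol b\|_1$. The developer also computes the dual solution $\boldsymbol\alpha^*$, defined as the maximizer of $-\sum_i\ell_i^*(-\alpha_i)$ subject to

$$
\Big\|\sum_i\alpha_i\boldsymbol x_i\Big\|_\infty\le\lambda,\qquad \sum_i\alpha_i=0. \tag{2}
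$$

**Deployment phase.** Fix $\delta\in(0,1)$. An environment is a weight vector in

$$
\mathcal W_\delta:=\Big\{\boldsymbol w\in[1-\delta,1+\delta]^n\ \Big|\ \sum_i w_i=n\Big\}.
$$

A user in environment $\boldsymbol w$ minimizes

$$
\mathcal P^{(\boldsymbol w)}(\boldsymbol\beta):=L^{(\boldsymbol w)}(\boldsymbol\beta)+\lambda\|\boldsymbol b\|_1,
\qquad
L^{(\boldsymbol w)}(\boldsymbol\beta):=\sum_i w_i\,\ell_i(\boldsymbol x_i^\top\boldsymbol b+b_0).
$$

**DR feature subset.** Feature $j$ is *active under* $\boldsymbol w$ if some minimizer of $\mathcal P^{(\boldsymbol w)}$ has $b_j\ne0$. Minimizers need not be unique. A feature can be safely removed if it is active under no $\boldsymbol w\in\mathcal W_\delta$.

## 3. Proposed Proof: Safe-DRFS from Two Elementary Lemmas

This section states two lemmas and the main theorem. Their complete proofs are in Appendix A.

### 3.1 Sparseness Conditions

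Suppose that $\boldsymbol\beta$ minimizes $\mathcal P^{(\boldsymbol w)}$ and $b_j\neq0$. The objective is then differentiable in $b_j$ at $\boldsymbol\beta$, and this derivative vanishes. Writing $\partial_j:=\partial/\partial b_j$, we have

$$
\partial_jL^{(\boldsymbol w)}(\boldsymbol\beta)=-\lambda\operatorname{sign}(b_j). \tag{3}
$$

No other optimality condition will be needed.

### 3.2 Safe Screening

As in Hanada et al. (2026), the scalar $q\in(0,1]$ is chosen so that

$$
\rho_i:=\ell_i(\boldsymbol x_i^\top\boldsymbol b^*+b_0^*)+\max\Big\{\ell_i^*\Big(-\frac{q\alpha_i^*}{1+\delta}\Big),\ \ell_i^*\Big(-\frac{q\alpha_i^*}{1-\delta}\Big)\Big\}
$$

is finite for every $i$. This is their feasibility requirement on $q$. They take $q=1$ for the squared loss and $q=1-\delta$ for the logistic loss.

For $\boldsymbol w\in\mathcal W_\delta$, their dual point is $\hat\alpha_i:=q\alpha_i^*/w_i$. The number $-\hat\alpha_i$ lies between the two arguments of $\ell_i^*$ above, so convexity of $\ell_i^*$ gives

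$$
\ell_i(\boldsymbol x_i^\top\boldsymbol b^*+b_0^*)+\ell_i^*(-\hat\alpha_i)\le\rho_i. \tag{4}
$$

In particular, the dual value and the duality gap,

$$
D^{(\boldsymbol w)}:=-\sum_i w_i\,\ell_i^*(-\hat\alpha_i),
\qquad
G^{(\boldsymbol w)}:=\mathcal P^{(\boldsymbol w)}(\boldsymbol\beta^*)-D^{(\boldsymbol w)},
$$

are finite. The vector

$$
\boldsymbol z:=\sum_i w_i\hat\alpha_i\boldsymbol x_i=q\sum_i\alpha_i^*\boldsymbol x_i
$$

does not depend on $\boldsymbol w$. In this notation, their bound for a fixed environment is

$$
\mathrm{UB}_j^{(\boldsymbol w)}:=|z_j|+\sqrt{\frac{2\nu}{1-\delta}\,G^{(\boldsymbol w)}\sum_i w_i^2x_{ij}^2}. \tag{5}
$$

**Lemma 3.1.** *For every $\boldsymbol w\in\mathcal W_\delta$ we have $G^{(\boldsymbol w)}\ge0$. If feature $j$ is active under $\boldsymbol w$, then*

$$
\lambda\ \le\ |z_j|+\sqrt{2\nu\,G^{(\boldsymbol w)}\sum_i w_ix_{ij}^2}\ \le\ \mathrm{UB}_j^{(\boldsymbol w)}. \tag{6}
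$$

See Appendix A.1 for the discriminant argument that proves this.

### 3.3 Distributionally Robust Sparseness Conditions

It remains to control (5) uniformly in $\boldsymbol w$. For $\boldsymbol c\in\mathbb R^n$, write $c_{(1)}\le\dots\le c_{(n)}$ for its sorted entries. Define $\boldsymbol w^\#\in\mathcal W_\delta$ by

$$
w_i^\#:=\begin{cases}
1-\delta & (i\le\lfloor n/2\rfloor),\\
1 & (\lfloor n/2\rfloor<i\le\lceil n/2\rceil),\\
1+\delta & (i>\lceil n/2\rceil).
\end{cases}
$$

**Lemma 3.2.** *Let $\boldsymbol w\in\mathcal W_\delta$ and $\boldsymbol c\in\mathbb R^n$. The inequality*

$$
\sum_i c_i\,w_i^{\,p}\ \le\ \sum_i c_{(i)}\,(w_i^\#)^p \tag{7}
$$

*holds for $p=1$. If all $c_i\ge0$, it also holds for $p=2$.*

This is proved in Appendix A.2. The two lemmas yield the main theorem.

**Theorem 3.3** (Hanada et al., 2026, Theorem 3.2). *Put $\theta_i^{\langle j\rangle}:=x_{ij}^2$, and define*

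$$
\bar G:=\sum_i w_i^\#\rho_{(i)}+\lambda\|\boldsymbol b^*\|_1,
$$

$$
\widehat{\mathrm{UB}}_j:=q\Big|\sum_i\alpha_i^*x_{ij}\Big|+\sqrt{\frac{2\nu}{1-\delta}\,\bar G\,\sum_i(w_i^\#)^2\,\theta^{\langle j\rangle}_{(i)}}.
$$

*Then*

$$
\mathrm{UB}_j:=\sup_{\boldsymbol w\in\mathcal W_\delta}\mathrm{UB}_j^{(\boldsymbol w)}\ \le\ \widehat{\mathrm{UB}}_j.
$$

*Moreover, if $\widehat{\mathrm{UB}}_j<\lambda$, then for every $\boldsymbol w\in\mathcal W_\delta$, every minimizer of $\mathcal P^{(\boldsymbol w)}$ has $b_j=0$.*

Keeping the middle term of (6) gives a smaller bound with no extra work.

**Corollary 3.4.** *The last assertion of Theorem 3.3 remains true with $\widehat{\mathrm{UB}}_j$ replaced by*

$$
\widetilde{\mathrm{UB}}_j:=q\Big|\sum_i\alpha_i^*x_{ij}\Big|+\sqrt{2\nu\,\bar G\,\sum_i w_i^\#\,\theta^{\langle j\rangle}_{(i)}}.
$$

*We have $\widetilde{\mathrm{UB}}_j\le\widehat{\mathrm{UB}}_j$, with strict inequality if $\bar G>0$ and $x_{ij}\ne0$ for some $i$.*

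Both results are proved in Appendix A.3. The gain in the corollary is modest for small $\delta$, since the two square-root terms differ by a factor of at most $\sqrt{(1+\delta)/(1-\delta)}$.

## 4. Comparison with the Original Proof

The table lists what each proof relies on.

| Step | Hanada et al. (2026) | This paper |
|---|---|---|
| Relating sparsity to the gap | Strong Fenchel duality and primal–dual optimality conditions | The definition of $\ell_i^*$ and the vanishing derivative (3) |
| Bound for fixed weights | Strong convexity of the conjugate of a smooth convex function, quadratic growth at the dual optimum, and Cauchy–Schwarz | The discriminant of one quadratic |
| Worst case over weights | The maximum principle for convex functions on polytopes, enumeration of the vertices for even and odd $n$, and the rearrangement inequality | Subtraction of a median, and $2ab\le a^2+b^2$ |

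The theorems in the middle column are neither cited nor reproved in our argument. Replacing the gap ball in the original proof by the smaller ball of Tran et al. (2025) would not remove them: that construction also uses strong duality and strong convexity of the conjugate, and it does not address the weights.

Our proof never uses the optimality of $\boldsymbol\beta^*$ or $\boldsymbol\alpha^*$. The results therefore hold for any $\boldsymbol\beta^*$ and any $\boldsymbol\alpha^*$ satisfying (2), provided that all $\rho_i$ are finite. For a nonconvex loss they apply to global minimizers, although the gap need not then be small.

## 5. Conclusions and Future Works

The safe-DRFS theorem follows from a slope bound for a nonnegative function and a comparison of weights on either side of a median. The slope bound does not use the constraint $\sum_i w_i=n$. A natural next step is to combine it with other sets of positive weights, for which the main task is to find a counterpart of Lemma 3.2.

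## Impact Statement

This work simplifies the verification of an existing guarantee. That guarantee concerns reweightings of the given sample within $\mathcal W_\delta$, and should not be read as covering other distribution shifts.

## Appendix A. Proofs

### A.1 Screening for Fixed Weights (Lemma 3.1)

Fix $\boldsymbol w$ and omit it from the superscripts. By the definition of the conjugate,

$$
\ell_i(s)+\hat\alpha_i s+\ell_i^*(-\hat\alpha_i)\ge0\qquad(s\in\mathbb R).
$$

Put $s=\boldsymbol x_i^\top\boldsymbol b+b_0$, multiply by $w_i$, and sum over $i$. By (2) we have $\sum_i w_i\hat\alpha_i=0$ and $\|\boldsymbol z\|_\infty\le\lambda$, so for every $\boldsymbol\beta$,

$$
0\ \le\ F(\boldsymbol\beta):=L(\boldsymbol\beta)+\boldsymbol z^\top\boldsymbol b-D\ \le\ \mathcal P(\boldsymbol\beta)-D. \tag{8}
$$

Taking $\boldsymbol\beta=\boldsymbol\beta^*$ shows that $G\ge0$.

Now let $\boldsymbol\beta$ minimize $\mathcal P$, with $b_j\neq0$. Since $\mathcal P(\boldsymbol\beta)\le\mathcal P(\boldsymbol\beta^*)$, (8) gives $F(\boldsymbol\beta)\le G$. By (3),

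$$
g:=\partial_jF(\boldsymbol\beta)=z_j-\lambda\operatorname{sign}(b_j).
$$

Let $M:=\nu\sum_i w_ix_{ij}^2$, and let $\boldsymbol e_j$ be the unit vector of the coordinate $b_j$. Applying (1) with $h=tx_{ij}$ to each term of $L$ gives

$$
0\ \le\ F(\boldsymbol\beta+t\boldsymbol e_j)\ \le\ G+gt+\frac M2t^2\qquad\text{for all }t\in\mathbb R.
$$

Hence $g^2\le2MG$: if $M>0$, take $t=-g/M$, and if $M=0$, the display forces $g=0$. Therefore

$$
\lambda=|z_j-g|\le|z_j|+\sqrt{2MG}.
$$

This is the first inequality in (6). The second follows from $w_i\le w_i^2/(1-\delta)$. ∎

### A.2 Worst Case over the Weights (Lemma 3.2)

The set $\mathcal W_\delta$ is invariant under permutations. After permuting $\boldsymbol c$ and $\boldsymbol w$ together, we may thus assume $c_1\le\dots\le c_n$. Let $m:=c_{\lceil n/2\rceil}$.

If $c_i<m$, then $i\le\lfloor n/2\rfloor$, so $w_i^\#=1-\delta\le w_i$. If $c_i>m$, then $i>\lceil n/2\rceil$, so $w_i^\#=1+\delta\ge w_i$. All weights are positive, so for every $i$ and $p\in\{1,2\}$,

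$$
(c_i-m)\big((w_i^\#)^p-w_i^{\,p}\big)\ge0.
$$

Summing over $i$ gives

$$
\sum_i c_i\big((w_i^\#)^p-w_i^{\,p}\big)\ \ge\ m\Big(\sum_i(w_i^\#)^p-\sum_i w_i^{\,p}\Big). \tag{9}
$$

For $p=1$ the right side is $m(n-n)=0$, which proves (7) for every $\boldsymbol c$. Applying this case with $\boldsymbol c=\boldsymbol w$ gives

$$
\sum_i w_i^2\ \le\ \sum_i w_{(i)}w_i^\#\ \le\ \frac12\sum_i w_i^2+\frac12\sum_i(w_i^\#)^2,
$$

so $\sum_i w_i^2\le\sum_i(w_i^\#)^2$. If all $c_i\ge0$, then $m\ge0$, and the right side of (9) is therefore nonnegative for $p=2$ as well. ∎

### A.3 Proof of the Main Theorem (Theorem 3.3) and Corollary 3.4

**Proof of Theorem 3.3.** Let $\boldsymbol w\in\mathcal W_\delta$. By Lemma 3.1, inequality (4), and Lemma 3.2 with $p=1$,

$$
0\ \le\ G^{(\boldsymbol w)}\ \le\ \sum_i w_i\rho_i+\lambda\|\boldsymbol b^*\|_1\ \le\ \bar G. \tag{10}
$$

By Lemma 3.2 with $p=2$,

$$
\sum_i w_i^2x_{ij}^2\ \le\ \sum_i(w_i^\#)^2\,\theta^{\langle j\rangle}_{(i)}.
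$$

Substituting both bounds into (5) gives $\mathrm{UB}_j^{(\boldsymbol w)}\le\widehat{\mathrm{UB}}_j$, which proves the first assertion. If feature $j$ is active under some $\boldsymbol w\in\mathcal W_\delta$, then Lemma 3.1 gives $\lambda\le\mathrm{UB}_j^{(\boldsymbol w)}\le\widehat{\mathrm{UB}}_j$. The second assertion is the contrapositive. ∎

**Proof of Corollary 3.4.** Suppose that feature $j$ is active under some $\boldsymbol w\in\mathcal W_\delta$. In the middle term of (6), bound $G^{(\boldsymbol w)}$ by (10), and bound $\sum_i w_ix_{ij}^2$ by Lemma 3.2 with $p=1$. This gives $\lambda\le\widetilde{\mathrm{UB}}_j$.

The comparison with $\widehat{\mathrm{UB}}_j$ follows from $w_i^\#\le(w_i^\#)^2/(1-\delta)$. This inequality is strict at $i=n$ because $w_n^\#\ge1$, and $\theta^{\langle j\rangle}_{(n)}>0$ whenever some $x_{ij}\ne0$. ∎
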